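# The minimal width of residual networks on diffeomorphism groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reparametrizations of curves and surfaces can be computed by composing layers $\mathrm{id}+\sum_{n=1}^M w_nf_n$ with fixed vector fields $f_n$. For the identity components of two diffeomorphism groups, we determine the least width $M$ for which compositions of unrestricted length can be dense in the $C^k$-topology, $1\le k\le\infty$. For the cube $[0,1]^d$, the least width is $2$. It is $1$ if inverse layers are allowed, whereas the corresponding neural ODE needs exactly $d\,2^d$ fields. For diffeomorphisms fixing the boundary of a smooth, strongly convex body in dimension $d\ge2$, the three widths are $d+1$, $d$ and $\infty$. The lower bounds come from Jacobians at the boundary. The narrow networks obtain their additional directions from the discretization error of the Euler method.

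## 1 Introduction

To compare two shapes, one first looks for the reparametrization that best aligns them. Celledoni, Glöckner, Riseth and Schmeding [4] search for it among the residual networks

$$\varphi_L\circ\dots\circ\varphi_1,\qquad \varphi_\ell=\mathrm{id}+\sum_{n=1}^M w_n^\ell f_n ,$$

where only the weights $w_n^\ell$ are trained. Their theory covers the diffeomorphisms of a cube and the diffeomorphisms fixing the boundary of a convex body. They show that the maps $\mathrm{id}+f$ with $\operatorname{Lip}(f)<1$ generate the identity components of these groups, when $f$ ranges over the whole infinite-dimensional Lie algebra. They leave open how much can be approximated with finitely many fields.

In this article, we determine how far the number $M$ of fields can be reduced, for the full group of a cube and the boundary-fixing group of a strongly convex body. The depth $L$ is unrestricted, and approximation includes at least first derivatives.

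On a cube of any dimension, two fields suffice and one does not. If inverse layers are allowed, a single cubic vector field suffices. Thus every diffeomorphism in the identity component is a $C^\infty$-limit of compositions of explicit and implicit Euler steps, with small signed step sizes, for one fixed differential equation. Replacing the layers by exact flows raises the required number of fields to $d\,2^d$. For boundary-fixing diffeomorphisms of a strongly convex body with $d\ge2$, residual networks need exactly $d+1$ fields, and no finite number suffices for flows.

### 1.1 Related work

Agrachev and Caponigro [1] proved that a bracket-generating family of vector fields on a closed manifold generates the identity component of the diffeomorphism group, once the fields may be multiplied by arbitrary smooth functions. The closest results to our setting are the extensions of this theorem to manifolds with boundary by Grong and Schmeding [8], and to simple polytopes by Glöckner, Grong and Schmeding [6]. These give exact generation and already require a condition on normal derivatives at the boundary. Their spaces of controls are infinite-dimensional.

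With finitely many controls, Agrachev and Sarychev [3] obtained uniform approximation on compact sets using $2d$ fields on $\mathbb R^d$ and $4d$ fields on the torus. See [2] for volume-preserving diffeomorphisms, and [5] for interpolation of finite data with five fields. Universality is usually transferred from flows to residual networks by convergence of the discretization [11, 14]. Our lower bounds show that, in $C^1$ and for $d\ge2$, this route cannot give the optimal width in either of our settings. Minimal-width results for networks with trainable inner weights, such as [18], concern the dimension of the hidden state, which is a different quantity.

Several of our tools are known. Jakubczyk and Sontag [10] study discrete-time control systems through the vector fields obtained by varying a control and undoing the step. Tangent wedges of semigroups are treated in [9], and the removal of one-sided directions by symmetry is an idea of Sussmann [17]. Rescaling by a contraction goes back to linearization theory [16] and is used to produce vector fields in closures of pseudogroups in [12, 13]. The argument with ideals in Lemma 5.3 follows the tradition of [7, 15].

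### 1.2 Structure of the article

Section 2 defines the networks and states the results. Section 3 proves the lower bounds. Section 4 identifies vector fields whose flows are limits of networks, and Section 5 uses them to construct networks of minimal width. Section 6 discusses consequences for the method of [4]. Two further constructions are postponed to the appendices.

## 2 Background and statement of the results

### 2.1 Groups and vector fields

Let $Q=[0,1]^d$, and let $\Omega\subseteq\mathbb R^d$ be compact and convex with non-empty interior. We consider the following groups $G$, with Lie algebras $\mathfrak X$. The subscript $0$ denotes the identity component.

- $G=\mathrm{Diff}(Q)_0$. Here $\mathfrak X$ consists of the smooth fields $f=(f^1,\dots,f^d)$ with $f^i(x)=0$ whenever $x_i\in\{0,1\}$.
- $G=\mathrm{Diff}_\partial(\Omega)_0$, where $\mathrm{Diff}_\partial(\Omega)$ is the group of smooth diffeomorphisms fixing $\partial\Omega$ pointwise. Here $\mathfrak X$ consists of the smooth fields vanishing on $\partial\Omega$.

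Unless stated otherwise, we use the $C^\infty$-topology. We need two facts from [4, Sections 3 and 4], valid in both cases.

**(F1)** $G$ is a Lie group, and $G-\mathrm{id}$ is an open subset of $\mathfrak X$ containing every $f\in\mathfrak X$ with $\operatorname{Lip}(f)<1$.

**(F2)** For each $k$ there is a constant $C_k$, independent of $L$, such that
$$\|(\mathrm{id}+f_L)\circ\dots\circ(\mathrm{id}+f_1)-\mathrm{id}\|_{C^k}\le C_k\sum_{j=1}^L\|f_j\|_{C^k}$$
whenever all factors lie in $G$ and the sum is at most $1$.

We call $\Omega$ *strongly convex* if there is a smooth function $\rho$ on $\Omega$ which vanishes on $\partial\Omega$ and has negative definite Hessian everywhere. Balls and ellipsoids are examples. Then $\nabla\rho\ne0$ on $\partial\Omega$, the boundary is smooth, and $\mathfrak X=\rho\,C^\infty(\Omega,\mathbb R^d)$.

We write $\exp X$ for the time-one flow of $X$, and $Xu$ for the derivative of a function $u$ along $X$. Brackets and pullbacks are $[X,Y]=DY\,X-DX\,Y$ and $\psi^*X=(D\psi)^{-1}(X\circ\psi)$.

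### 2.2 Three kinds of networks

Let $F\subseteq\mathfrak X$ be a finite-dimensional subspace, whose dimension we call the *width*. Let $0<\delta\le\infty$. A *layer* is a map $\varphi_f=\mathrm{id}+f\in G$ with $f\in F$ and $\operatorname{Lip}(f)<\delta$. Define three subsets of $G$:

- $\mathcal N^+_\delta(F)$ consists of all finite compositions of layers. This is the architecture of [4].
- $\mathcal N^\pm_\delta(F)$ consists of all finite compositions of layers and their inverses. The inverse of $\varphi_f$ is an implicit Euler step for $-f$.
- $\mathcal N^{\rm ode}(F)$ consists of the time-one maps of $\dot x=f_t(x)$, with $t\mapsto f_t\in F$ piecewise continuous.

Given $k$ and $\delta$, let $M^+$, $M^\pm$ and $M^{\rm ode}$ be the least widths for which the respective sets can be $C^k$-dense in $G$. The value is $\infty$ if no finite width suffices.

### 2.3 Main result: Minimal widths

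**Theorem 2.1.** *For every $k\in\{1,2,\dots,\infty\}$ and every $0<\delta\le\infty$, the minimal widths are as follows.*

| Group | $M^+$ | $M^\pm$ | $M^{\rm ode}$ |
|---|:-:|:-:|:-:|
| $\mathrm{Diff}([0,1]^d)_0$, $d\ge1$ | $2$ | $1$ | $d\,2^d$ |
| $\mathrm{Diff}_\partial(\Omega)_0$, $\Omega$ strongly convex, $d\ge2$ | $d+1$ | $d$ | $\infty$ |

*For $\mathrm{Diff}_\partial([0,1]^d)_0$ with $d\ge3$ and $k\ge2$, all three widths are infinite.*

In several cases the minimum is attained by simple formulas.

**Theorem 2.2.** *The following sets are $C^\infty$-dense for every $\delta>0$.*

*(a) $\mathcal N^\pm_\delta(\mathbb Rf)$ in $\mathrm{Diff}(Q)_0$, where*
$$f^i(x)=x_i(1-x_i)\Big(i+d\sum_{j=1}^d2^jx_j\Big),\qquad i=1,\dots,d. \tag{2.1}$$

*(b) $\mathcal N^\pm_\delta(F)$ in $\mathrm{Diff}_\partial(\Omega)_0$, where $\Omega$ is strongly convex and $F=\{\rho w: w\in\mathbb R^d\}$.*

*(c) $\mathcal N^+_\delta(F)$ in $\mathrm{Diff}_\partial(\Omega)_0$, where $\Omega$ is the Euclidean unit ball, $d\ge2$, and*
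$$F=\{(1-|x|^2)(w+w_0x): w\in\mathbb R^d,\ w_0\in\mathbb R\}.$$

**Remark 2.3.** To attain $M^+$ in general, we add one field to the spaces in (a) and (b). That field is defined by a convergent infinite composition and depends on $\delta$.

## 3 Lower bounds from the boundary

In this section, $G$ is $\mathrm{Diff}(Q)_0$, or $\mathrm{Diff}_\partial(\Omega)_0$ for any convex body with smooth boundary, except in Proposition 3.3. We define an index set $B$, linear functionals $a_b$ on $\mathfrak X$, and functions $\chi_b$ on $G$, for $b\in B$.

For the cube, $Df(v)$ is diagonal at each vertex $v$. We put
$$B=\{0,1\}^d\times\{1,\dots,d\},\qquad a_{v,i}(f)=\partial_if^i(v),\qquad\chi_{v,i}(\varphi)=\log\partial_i\varphi^i(v).$$
For a smooth boundary, $Df(b)$ has rank at most one at each boundary point. We put
$$B=\partial\Omega,\qquad a_b(f)=\operatorname{div}f(b),\qquad\chi_b(\varphi)=\log\det D\varphi(b).$$

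The points in question are fixed by $G$. Hence $\chi\colon G\to C(B)$ is a homomorphism to the additive group, continuous in the $C^1$-topology. If $\Phi$ is the time-one map of $f_t$, then
$$\chi_b(\varphi_f)=\log(1+a_b(f)),\qquad \chi_b(\Phi)=\int_0^1a_b(f_t)\,dt. \tag{3.1}$$
The normal derivatives of $f\in\mathfrak X$ can be prescribed at the vertices, respectively along the smooth boundary. By the second formula, $\chi(G)$ is therefore $\mathbb R^B$, respectively $C^\infty(\partial\Omega)$.

**Proposition 3.1.** *Regard the $a_b$ as points of the dual space $F^*$.*

1. *If $\mathcal N^{\rm ode}(F)$ is $C^1$-dense, then $\dim F\ge\dim\chi(G)$.*
2. *If $\mathcal N^\pm_\infty(F)$ is $C^1$-dense, then the $a_b$ are non-zero and pairwise distinct.*
3. *If $\mathcal N^+_\infty(F)$ is $C^1$-dense, then in addition every point of $K=\{0\}\cup\{a_b:b\in B\}$ is an extreme point of the convex hull of $K$.*

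*Proof.* By (3.1), $\chi$ maps $\mathcal N^{\rm ode}(F)$ into a subspace of dimension at most $\dim F$. This subspace is closed, which proves the first assertion.

If $a_b=0$ or $a_b=a_{b'}$ on $F$, with $b\neq b'$, then $\chi_b=0$ or $\chi_b=\chi_{b'}$ on all layers. The identity passes to inverses, compositions and $C^1$-limits, but fails on $G$. This proves the second assertion.

For the third, adjoin an index $*$ with $a_*=0$ and $\chi_*=0$. If a point of $K$ is not extreme, there is a convex combination $a_b=\sum_jt_ja_{b_j}$ with distinct indices $b,b_1,\dots,b_m\in B\cup\{*\}$. Concavity of the logarithm gives
$$\chi_b\ge\sum_jt_j\chi_{b_j}$$
on every layer. This inequality passes to compositions and $C^1$-limits. It fails on $G$, because the values of $\chi$ at finitely many points of $B$ are arbitrary. ∎

**Corollary 3.2.** *The entries of the table in Theorem 2.1 are lower bounds. Those in the second row are lower bounds for every convex body with smooth boundary in dimension $d\ge2$.*

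*Proof.* For the cube, $\dim\chi(G)=d\,2^d$. The convex hull in Proposition 3.1(3) has at least three extreme points, so it does not lie on a line. Thus $M^+\ge2$, and clearly $M^\pm\ge1$.

For a smooth boundary, $\chi(G)$ is infinite-dimensional and $B$ is homeomorphic to $S^{d-1}$. By the Borsuk–Ulam theorem, a continuous injection $S^{d-1}\to\mathbb R^m$ requires $m\ge d$. Applied to $b\mapsto a_b$, this gives $M^\pm\ge d$.

In the situation of Proposition 3.1(3), let $m\le\dim F$ be the dimension of the convex hull of $K$. Its relative boundary is homeomorphic to $S^{m-1}$ and contains $K$. Removing the point $0$, we obtain a continuous injection $B\to\mathbb R^{m-1}$. Hence $\dim F\ge d+1$. ∎

Fixing a boundary with corners creates a stronger obstruction.

**Proposition 3.3.** *For $d\ge3$, none of the three kinds of networks of finite width is $C^2$-dense in $G=\mathrm{Diff}_\partial(Q)_0$.*

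*Proof.* Let $E=\{x\in Q:x_1=x_2=0\}$. Each $f\in\mathfrak X$ vanishes on both facets containing $E$, so $Df=0$ on $E$. By the chain rule, $\sigma(\varphi)=\partial_1\partial_2\varphi|_E$ is an additive homomorphism, continuous in $C^2$. It sends $\varphi_f$ to $\partial_1\partial_2f|_E$, and the time-one map of $f_t$ to $\int_0^1\partial_1\partial_2f_t|_E\,dt$. All networks built from $F$ thus have their image in one finite-dimensional space.

On the other hand, take $f=\prod_jx_j(1-x_j)\,g$ with $g$ any smooth field. Then $\sigma(\exp f)=\prod_{j\ge3}x_j(1-x_j)\,g|_E$. These maps form an infinite-dimensional space. ∎

## 4 Vector fields generated by multiple compositions

Compositions of layers form a monoid, and Section 3 shows that its closure need not be a group. For a closed submonoid $S\subseteq G$, put
$$H=S\cap S^{-1},\qquad W=\{X\in\mathfrak X:\exp(tX)\in S\text{ for all }t\ge0\},\qquad\mathfrak g=W\cap(-W).$$
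Then $H$ is a closed subgroup. We keep this notation in the rest of the article.

**Lemma 4.1.**

1. *If $\gamma_t\in S$ and $\gamma_t=\mathrm{id}+tX+o(t)$ in every $C^k$ as $t\downarrow0$, then $X\in W$.*
2. *The flow of a smooth time-dependent field $X_t\in\mathfrak g$ lies in $H$.*
3. *$W$ is a closed convex cone, and $\mathfrak g$ is a closed Lie subalgebra invariant under pullback by $H$.*
4. *If $\mathfrak g=\mathfrak X$, then $S=G$.*

*Proof.* Consider the $n$-fold compositions
$$\gamma_{t/n}\circ\dots\circ\gamma_{t/n}\qquad\text{and}\qquad\exp\big(\tfrac tnX_{(n-1)t/n}\big)\circ\dots\circ\exp\big(\tfrac tnX_0\big).$$
They are consistent one-step methods, so they converge uniformly to the respective flows. For fixed $k$, each factor is $\mathrm{id}+O(1/n)$ in $C^k$. Splitting the composition into a bounded number of blocks and applying (F2) gives a $C^k$-bound independent of $n$. By the Arzelà–Ascoli theorem, convergence holds in $C^\infty$. This proves (1) and (2).

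The cone $W$ is closed because $\exp$ is continuous. It is convex by (1), applied to $\exp(tX)\circ\exp(tY)$. Invariance of $\mathfrak g$ follows from $\exp(t\psi^*X)=\psi^{-1}\circ\exp(tX)\circ\psi$. Differentiating $\exp(tX)^*Y$ at $t=0$ shows that $\mathfrak g$ is closed under brackets.

If $\operatorname{Lip}(f)<1$, then $\mathrm{id}+tf$, $0\le t\le1$, is the flow of $f\circ(\mathrm{id}+tf)^{-1}\in\mathfrak X$. So $\mathfrak g=\mathfrak X$ implies that $H$ contains an identity neighborhood. Since $G$ is connected, $H=G$. ∎

We call the fields $(Df)^ng$, with $f,g\in F$ and $n\ge0$, the *Krylov fields* of $F$. Here $(Df)^n$ is the pointwise matrix power. These fields need not belong to the Lie algebra generated by $F$.

**Lemma 4.2.** *Let $S\supseteq\mathcal N^+_\delta(F)$ and $f\in F$. Suppose that $\varphi_{t_jf}\in H$ for a sequence of non-zero numbers $t_j\to0$. Then $(Df)^ng\in\mathfrak g$ for all $g\in F$ and $n\ge0$.*

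*Proof.* For large $j$ and small $s>0$, the monoid $S$ contains
$$\varphi_{t_jf}^{-1}\circ\varphi_{t_jf\pm sg}=\mathrm{id}\pm s\,(I+t_jDf)^{-1}g+O(s^2).$$
Thus $(I+t_jDf)^{-1}g\in\mathfrak g$. If the assertion holds for all exponents below $n$, then $\mathfrak g$ contains
$$(-t_j)^{-n}\Big((I+t_jDf)^{-1}g-\sum_{m<n}(-t_j)^m(Df)^mg\Big)=(Df)^n(I+t_jDf)^{-1}g.$$
Letting $j\to\infty$ completes the induction. ∎

Call $F$ *generating* if $\mathfrak g=\mathfrak X$ for every closed submonoid whose algebra $\mathfrak g$ contains the Krylov fields of $F$. The next result shows that one additional layer can replace all inverse layers.

**Proposition 4.3.** *Let $F$ be generating and $\delta>0$.*

1. *$\mathcal N^\pm_\delta(F)$ is dense in $G$.*
2. *There is $f_0\in\mathfrak X$ with $\operatorname{Lip}(f_0)<\min\{\delta,1\}$ such that $\mathcal N^+_\delta(F)$ and $\varphi_{f_0}$ generate a dense submonoid. In particular, $\mathcal N^+_\delta(F+\mathbb Rf_0)$ is dense.*

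*Proof.* The closure of $\mathcal N^\pm_\delta(F)$ is a group, so (1) follows from Lemmas 4.2 and 4.1(4).

For (2), choose a dense sequence $(u_m)$ in $F$ and a small $\eta>0$. Choose positive numbers $t_{m,j}$, tending to zero as $j\to\infty$, such that
$$\sum_{m,j}\|t_{m,j}u_m\|_{C^1}\le\eta .$$
Enumerate the fields $t_{m,j}u_m$ as $g_1,g_2,\dots$, and put $\Psi_0=\mathrm{id}$ and $\Psi_n=\varphi_{g_n}\circ\Psi_{n-1}$.

All norms on $F$ are equivalent, so $\sum_n\|g_n\|_{C^k}<\infty$ for every $k$. Applying (F2) to a tail of the composition shows that $(\Psi_n)$ is bounded in $C^k$. The differences $\Psi_n-\Psi_{n-1}=g_n\circ\Psi_{n-1}$ are therefore summable in $C^k$. Hence $\Psi_n$ converges in $C^\infty$ to a map $\Psi\in\mathrm{id}+\mathfrak X$ with $\|\Psi-\mathrm{id}\|_{C^1}\le C_1\eta$. For small $\eta$, each $\varphi_{g_n}$ is a layer, $\Psi\in G$ by (F1), and
$$f_0=\Psi^{-1}-\mathrm{id}$$
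satisfies the required Lipschitz bound.

Let $S$ be the closed monoid generated by $\mathcal N_\delta^+(F)$ and $\varphi_{f_0}=\Psi^{-1}$. For every $n$,
$$\Psi_n^{-1}=\lim_{N\to\infty}\Psi^{-1}\circ\varphi_{g_N}\circ\dots\circ\varphi_{g_{n+1}}\in S.$$
Thus $\Psi_n\in H$, and $\varphi_{g_n}=\Psi_n\circ\Psi_{n-1}^{-1}\in H$. Lemma 4.2 applies to each $u_m$. Since $\mathfrak g$ is closed, it contains all Krylov fields of $F$, and so $S=G$. ∎

## 5 Networks of minimal width

We now show that the spaces in Theorem 2.2(a) and (b) are generating.

### 5.1 Diffeomorphisms fixing the boundary

**Proposition 5.1.** *If $\Omega$ is strongly convex, the Krylov fields of $F=\{\rho w:w\in\mathbb R^d\}$ span a dense subspace of $\mathfrak X$. In particular, $F$ is generating.*

*Proof.* Since the Hessian of $\rho$ is negative definite, $y=\nabla\rho$ is a smooth coordinate system on a neighborhood of $\Omega$. Polynomials in $y$ are therefore dense in $C^\infty(\Omega)$. It suffices to show that the span of the Krylov fields contains $\rho\,V(y)$ for every polynomial map $V\colon\mathbb R^d\to\mathbb R^d$. Let $\mathcal V$ be the space of polynomial maps with this property. It contains the constants.

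We have $D(\rho w)=wy^{T}$, so for $n\ge1$,
$$(D(\rho w))^n(\rho e_j)=\rho\,y_j(w\cdot y)^{n-1}w=\tfrac1n\,\rho\,y_j\nabla_y(w\cdot y)^n.$$
Powers of linear forms span all homogeneous polynomials. Hence $y_j\nabla_yP\in\mathcal V$ for every polynomial $P$.

Let $V$ be homogeneous of degree $m\ge1$, and put $R=y\cdot V$. Euler's identity gives $m\nabla_yR=\sum_jy_j\nabla_y(\partial R/\partial y_j)\in\mathcal V$. Consequently
$$V=\nabla_yR-\sum_jy_j\nabla_yV^j\in\mathcal V.\qquad ∎$$

### 5.2 Diffeomorphisms of a cube

On the cube we also use brackets. We first establish a criterion for $\mathfrak g=\mathfrak X$ which applies to any closed submonoid.

Near a vertex $v$, use the affine coordinates $y_i=|x_i-v_i|$ and put $\theta_i=y_i\,\partial/\partial y_i$. Elements of $\mathfrak X$ have the local form $\sum_ig_i\theta_i$ with smooth $g_i$. Their Taylor polynomials are linear combinations of the fields $y^\beta\theta_i$, $\beta\in\mathbb N_0^d$, and
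$$[\theta_j,y^\beta\theta_i]=\beta_j\,y^\beta\theta_i. \tag{5.1}$$
For $0<r<1/2$, let $U_r$ be the set of points of $Q$ at maximum-norm distance less than $r$ from a vertex. Consider the condition

**(J)** For every $V\in\mathfrak X$ and every $k$, some $Y\in\mathfrak g$ has the same $k$-jet as $V$ at all vertices.

Call a set $K\subseteq Q$ *free* if every $V\in\mathfrak X$ is a limit of elements of $\mathfrak g$, uniformly on $K$ in each derivative. Subsets of free sets are free. By Lemma 4.1(3), so are their images under $H$.

**Lemma 5.2.** *If (J) holds, then $U_r$ is free for some $r>0$.*

*Proof.* Choose $X\in\mathfrak g$ with $DX(v)=I$ at every vertex. In the coordinates at $v$, write $X=y+R(y)$ with $R(y)=O(|y|^2)$. The maps $h_t=e^t\exp(-tX)$ satisfy
$$\partial_th_t=-R_t\circ h_t,\qquad R_t(z)=e^tR(e^{-t}z).$$
On $[0,1/2]^d$ we have $|R_t(z)|\le Ce^{-t}|z|^2$, and each derivative of $R_t$ is $O(e^{-t})$. The first bound gives $|h_t(y)|\le2|y|$ for all $t\ge0$ and all $y$ in a fixed small box. By Gronwall's inequality, applied to the successive variational equations, all derivatives of $h_t$ stay bounded there. Thus $\partial_th_t=O(e^{-t})$ in each $C^k$, and $h_t$ converges in $C^\infty$ to a map $h$.

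We have $Dh(0)=I$, and $h^i$ vanishes where $y_i=0$. So on a smaller closed box $[0,r]^d$, the map $h$ is a coordinate system and each $h^i/y_i$ is smooth and positive. On this box, every $V\in\mathfrak X$ has the form $\sum_ig_i\,h^*\theta_i$ with smooth $g_i$. Approximating the $g_i$ by polynomials in $h$, we see that $V$ is a $C^\infty$-limit of linear combinations of the fields $h^*(y^\beta\theta_i)$. Take the same $r$ at all vertices.

Given $v$, $\beta$ and $i$, choose $Y\in\mathfrak g$ whose $(|\beta|+1)$-jet is $y^\beta\theta_i$ at $v$ and zero at the other vertices. The fields $e^{|\beta|t}\exp(-tX)^*Y$ belong to $\mathfrak g$. In the coordinates at any vertex they equal
$$h_t^*\big(e^{(|\beta|+1)t}\,Y(e^{-t}\,\cdot\,)\big).$$
By Taylor's formula, they converge with all derivatives to $h^*(y^\beta\theta_i)$ on the box at $v$, and to zero on the other boxes. Hence $U_r$ is free. ∎

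**Lemma 5.3.** *Assume (J). Suppose that for every $p\in Q$ other than a vertex, some $Z\in\mathfrak g$ has free support and satisfies $Z(p)\ne0$. Then $\mathfrak g=\mathfrak X$.*

*Proof.* Fix $p$ and $Z$, and let $\mathfrak i$ consist of the elements of $\mathfrak g$ supported in $\operatorname{supp}Z$. Let $A\in\mathfrak i$ and $V\in\mathfrak X$. If $Y_n\in\mathfrak g$ approximate $V$ on $\operatorname{supp}Z$, then $[A,Y_n]\to[A,V]$ in $C^\infty(Q)$. Thus $\mathfrak i$ is an ideal of $\mathfrak X$.

Choose a coordinate function $u$ with $Zu(p)\ne0$. Both
$$A=[Z,uZ]=(Zu)Z\qquad\text{and}\qquad uA=\tfrac12[Z,u^2Z]$$
belong to $\mathfrak i$. For every $V\in\mathfrak X$, so does
$$\Lambda(V)=[A,uV]-[uA,V]=(Au)V+(Vu)A.$$
Direct substitution gives
$$\Lambda\big((Au)V-\tfrac12(Vu)A\big)=(Au)^2V=(Zu)^4V.$$
Hence $\mathfrak g$ contains every element of $\mathfrak X$ supported in the neighborhood $\{Zu\ne0\}$ of $p$. By a partition of unity, it contains every element of $\mathfrak X$ that vanishes near the vertices.

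Now let $V\in\mathfrak X$ and $k$ be arbitrary, and choose $Y$ as in (J). Let $\zeta_r$ be supported in $U_r$ and equal to $1$ near the vertices, with $j$th derivatives $O(r^{-j})$. The field $Y+(1-\zeta_r)(V-Y)$ lies in $\mathfrak g$. It differs from $V$ by $\zeta_r(V-Y)$, which is $O(r)$ in $C^k$. So the closed subspace $\mathfrak g$ is dense in $\mathfrak X$. ∎

For the rest of this section, $f$ is the field (2.1) and $T=Df$.

**Lemma 5.4.**

1. *The $d\,2^d$ numbers $\lambda_{v,i}=\partial_if^i(v)$ are non-zero and pairwise distinct.*
2. *$\partial_j\partial_if^i(v)\ne0$ for all $i,j$ and all vertices $v$.*
3. *All eigenvalues of $T(x)$ are real, for every $x\in Q$.*
4. *Every forward trajectory of $f$ converges to a vertex. In particular, $f$ vanishes only at the vertices.*

*Proof.* Put $b_j=d\,2^j$. Then $\lambda_{v,i}=(1-2v_i)(i+b\cdot v)$. The numbers $b\cdot v$ are distinct non-negative multiples of $2d$, which proves (1).

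For $j\ne i$, the derivative in (2) is $(1-2v_i)b_j$. For $j=i$, it is twice $(1-2v_i)b_i-i-b\cdot v$. This integer is congruent to $-i$ modulo $2d$, so it is non-zero.

The matrix $T(x)$ is a diagonal matrix plus $sb^T$, where $s_i=x_i(1-x_i)$. In the interior of $Q$, conjugation by $\operatorname{diag}(\sqrt{b_i/s_i})$ makes it symmetric. Assertion (3) follows by continuity.

Finally, coordinates equal to $0$ or $1$ stay fixed under the flow. The others satisfy $\dot x_i\ge x_i(1-x_i)$ and tend to $1$. ∎

For $h\in C^\infty(\mathbb R)$, define $h(T(x))$ as usual: it is $P(T(x))$ for any polynomial $P$ with the same $d$-jet as $h$ at the eigenvalues of $T(x)$. Reality of the spectrum lets us use cut-off functions $h$, and so obtain fields that vanish on open sets.

**Lemma 5.5.** *For every $h\in C^\infty(\mathbb R)$, the field $h(T)f$ belongs to the closed linear span of the fields $T^nf$, $n\ge0$.*

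*Proof.* Let $J$ be a compact interval whose interior contains all spectra of $T$. For a polynomial $P$ and a multi-index $\gamma$, Cauchy's formula and Cramer's rule give
$$\partial^\gamma\big(P(T(x))\big)=\frac1{2\pi\mathrm i}\oint\frac{P(z)\,N_\gamma(z,x)}{\det(zI-T(x))^{|\gamma|+1}}\,dz.$$
The contour surrounds $J$, and $N_\gamma$ is a matrix polynomial in $z$, independent of $P$, with coefficients smooth in $x$.

The right-hand side is the divided difference of $PN_\gamma(\cdot,x)$ at the $m=d(|\gamma|+1)$ roots of the denominator, counted with multiplicity. These roots lie in $J$. Each entry is therefore bounded by the supremum over $J$ of the $(m-1)$th derivative of the corresponding entry of $PN_\gamma(\cdot,x)$. It follows that
$$\|P(T)\|_{C^k(Q)}\le C'_k\,\|P\|_{C^{d(k+1)}(J)}.$$
Choose polynomials $P_n\to h$ in $C^\infty(J)$. Then $P_n(T)f$ is a Cauchy sequence in $\mathfrak X$, with pointwise limit $h(T)f$. ∎

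**Proposition 5.6.** *The space $\mathbb Rf$ is generating for $\mathrm{Diff}(Q)_0$.*

*Proof.* Suppose that $\mathfrak g$ contains all $T^nf$, and hence all $h(T)f$. We verify the hypotheses of Lemma 5.3.

*Jets at the vertices.* Fix $v$ and $i$. Near $v$, the matrix $T(x)$ has a smooth simple eigenvalue $\mu(x)$ with $\mu(v)=\lambda_{v,i}$. Its spectral projection $\Pi(x)$ satisfies $\Pi(v)=e_ie_i^T$. By Lemma 5.4(2),
$$\partial_j\mu(v)=\operatorname{tr}\big(\Pi(v)\,\partial_jT(v)\big)=\partial_j\partial_if^i(v)\ne0 .$$
Given $m\ge0$, choose $h(s)$ equal to $(s-\lambda_{v,i})^m$ near $\lambda_{v,i}$ and to zero near all other $\lambda_{v',j}$. Then $h(T)f$ vanishes near every vertex other than $v$. Near $v$,
$$h(T)f=(\mu-\lambda_{v,i})^m\,\Pi f=\lambda_{v,i}\,(c\cdot y)^m\theta_i+O(|y|^{m+2}), \tag{5.2}$$
where every $c_j$ is non-zero.

Consider the elements of $\mathfrak g$ which are $O(|y|^{m+1})$ at $v$ and vanish near the other vertices. Let $\mathfrak h_m$ be the space of their Taylor terms of degree $m+1$ at $v$. Taking brackets with the fields (5.2) for $m=0$ shows that $\mathfrak h_m$ is invariant under every $[\theta_j,\cdot\,]$. By (5.1), it is a sum of joint eigenspaces of these operators. The components of $(c\cdot y)^m\theta_i$ in these eigenspaces are non-zero multiples of the $y^\beta\theta_i$ with $|\beta|=m$. Thus $\mathfrak h_m$ contains all these fields. Correcting jets one degree and one vertex at a time proves (J).

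By Lemma 5.2, we may now fix a free set $U=U_r$.

*Separation of two points.* Call a pair $(p,q)$ *separated* if some element of $\mathfrak g$ is non-zero at $p$ and vanishes near $q$. The separated pairs form an open, $H$-invariant subset of $Q\times Q$. We claim that $(p,q)$ is separated whenever $p\ne q$ and $p$ is not a vertex.

After applying the flow of $f$, we may assume $p,q\in U$. Let $E$ be the relatively open face containing $p$, possibly the interior of $Q$. Let $C$ be the component of $p$ in $(E\cap U)\setminus\{q\}$. If $\dim E=1$, then $C$ is a segment of an edge. Otherwise $C$ is an open box in $E$ with at most one point removed. In either case, $\overline C$ contains a segment of an edge of $Q$, say in the direction $e_i$.

On that edge, $f=f^ie_i$ and $Te_i=(\partial_if^i)e_i$, so
$$h(T)f=h(\partial_if^i)\,f .$$
By Lemma 5.4(2), $\partial_if^i$ is a non-constant polynomial on the edge. Choose $p'$ in the segment, not a vertex, such that $\partial_if^i(p')$ is not an eigenvalue of $T(q)$. Choose $h$ equal to $1$ at $\partial_if^i(p')$ and to zero near the spectrum of $T(q)$. Then $h(T)f$ separates $(p',q)$. By openness, $(p'',q)$ is separated for some $p''\in C$.

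There is $V\in\mathfrak X$, supported in $U\setminus\{q\}$, with $(\exp V)(p)=p''$. To obtain it, extend the velocity of a smooth embedded arc from $p$ to $p''$ to a compactly supported field on $C$. Then extend this field constantly in the directions normal to $E$ and cut it off.

Approximate $V$ on $U$ by $Y\in\mathfrak g$. The trajectories of $p$ and $q$ under $V$ stay in a compact subset of $U$. So $\exp Y\in H$ takes $(p,q)$ as close to $(p'',q)$ as we wish. Openness and $H$-invariance prove the claim.

*Fields with free support.* Let $p\in U$ be a point other than a vertex. By the claim and compactness of $Q\setminus U$, there are $Z_1,\dots,Z_N\in\mathfrak g$, all non-zero at $p$, with $\bigcap_j\operatorname{supp}Z_j\subseteq U$.

If $N\geq2$, choose an affine function $u$ with $u(p)=0$ and $Z_1u(p)\,Z_2u(p)\ne0$. Then
$$[Z_1,[Z_2,u^2f]](p)=2\,Z_1u(p)\,Z_2u(p)\,f(p)\ne0 .$$
Since $U$ is free, the bracket remains non-zero at $p$ when $u^2f$ is replaced by a suitable $Y\in\mathfrak g$. The field $[Z_1,[Z_2,Y]]\in\mathfrak g$ is supported in $\operatorname{supp}Z_1\cap\operatorname{supp}Z_2$. Repeating this step yields $Z\in\mathfrak g$ with $Z(p)\ne0$ and support in $U$.

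Any other point which is not a vertex is carried into $U$ by the flow of $f$. Pulling back the corresponding $Z$ gives a field with free support which is non-zero at that point. Lemma 5.3 now yields $\mathfrak g=\mathfrak X$. ∎

*Proof of Theorems 2.1 and 2.2.* The lower bounds are Corollary 3.2 and Proposition 3.3. Propositions 5.1 and 5.6 provide generating spaces of dimensions $d$ and $1$. Proposition 4.3 then gives Theorem 2.2(a) and (b), and the upper bounds for $M^\pm$ and $M^+$. Theorem 2.2(c) is proved in Appendix A, and the bound $M^{\rm ode}\le d\,2^d$ in Appendix B. ∎

## 6 Discussion

For smooth data $q_1,q_2$, the registration loss $\|q_1-\sqrt{\det D\varphi}\;q_2\circ\varphi\|_{L^2}^2$ is continuous in the $C^1$-topology. Networks with two weights per layer therefore achieve the same infimum as the whole group $\mathrm{Diff}([0,1]^d)_0$. Each layer in our construction uses only one of the two fields. For $\delta\le1-\varepsilon$, it thus respects the constraint $\sum_n|w_n|\operatorname{Lip}(f_n)\le1-\varepsilon$ imposed in [4].

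The choice of fields matters. The basis implemented for surfaces in [4, Section 5.2] has first components proportional to
$$\sin(\pi kx),\qquad\sin(\pi kx)\cos(2\pi ly),\qquad\sin(\pi kx)\sin(2\pi ly).$$
These take the same values at $y=0$ and $y=1$, so the condition in Proposition 3.1(2) fails. In fact, every layer acts in the same way on the bottom and top edges. All networks then satisfy $\varphi^1(x,0)=\varphi^1(x,1)$, and they are not even uniformly dense, whatever their depth and width.

Our lower bounds concern the $C^1$-topology and finer ones. They do not determine the minimal widths for uniform approximation or for the $L^2$ loss. We also give no estimate of the depth, and no claim that the narrowest networks are easy to train. It remains open whether one pair of fields on the cube works for all $\delta$ without inverse layers, and whether strong convexity can be weakened to convexity with smooth boundary.

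## 7 Conclusion

For approximation in $C^k$, $k\ge1$, at unrestricted depth, the infinite-dimensional space of vector fields in [4] can be reduced to dimension $2$ for $\mathrm{Diff}([0,1]^d)_0$. It can be reduced to dimension $d+1$ for $\mathrm{Diff}_\partial(\Omega)_0$ with $\Omega$ strongly convex and $d\ge2$. Neither number can be lowered. The corresponding neural ODEs need $d\,2^d$ fields and infinitely many fields, respectively.

## Appendix A Proof of Theorem 2.2(c)

Let $\rho=1-|x|^2$, and let $S$ be the closure of $\mathcal N^+_\delta(F)$. Lemma 4.1(1) gives $F\subseteq\mathfrak g$. By Theorem 2.2(b), it suffices to show that $\mathrm{id}+t\rho u\in H$ for all unit vectors $u$ and all $0\le t<1/2$.

*Radial fields.* The $O(d)$-equivariant polynomial fields in $\mathfrak X$ form the space
$$\mathcal R=\{\rho\,P(|x|^2)\,x:P\text{ a polynomial}\}.$$
The operator $\mathcal LZ=\sum_j[\rho e_j,[\rho e_j,Z]]$ preserves $\mathfrak g$. It commutes with the action of $O(d)$, so it also preserves $\mathcal R$. It raises degrees by at most two.

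Let $\tau(Z)=\rho\operatorname{div}(Z/\rho)$ be the divergence with respect to $dx/\rho$. We have $\tau(\rho e_j)=0$ and $\tau([X,Y])=X\tau(Y)-Y\tau(X)$. Therefore
$$\tau(\mathcal LZ)=\rho\operatorname{div}\big(\rho\,\nabla\tau(Z)\big).$$
The operator on the right takes a polynomial with leading term $|x|^{2m}$, $m\ge1$, to one with leading term $2m(2m+d)|x|^{2m+2}$. Since $\tau(\rho x)=d\cdot\rho$, the polynomial $\tau(\mathcal L^n(\rho x))$ has degree exactly $2n+2$. So $\mathcal L^n(\rho x)$ has degree exactly $2n+3$. These fields form a basis of $\mathcal R$, whence $\mathcal R\subseteq\mathfrak g$.

*Inverting the layers.* For a unit vector $u$, put $\gamma_t=\mathrm{id}+t\rho u$ and $K_n(u)=\rho\,(-u\cdot\nabla\rho)^nu$. Then
$$\partial_t\gamma_t=D\gamma_t\,X_t,\qquad X_t=\frac{\rho u}{1+t\,u\cdot\nabla\rho}=\sum_{n\ge0}t^nK_n(u).$$
The series converges in $C^\infty$ for $|t|<1/2$. We show by induction that $K_n(u)\in\mathfrak g$ for all $u$. This holds for $n=0$.

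Assume it holds for all indices below $n$. Put $Y_t=\sum_{m<n}t^mK_m(u)$, and let $\psi_t\in H$ be the flow of $-Y_t$. Then
$$\partial_t(\gamma_t\circ\psi_t)=\big(D\gamma_t\,(X_t-Y_t)\big)\circ\psi_t=t^nK_n(u)+O(t^{n+1}).$$
For small $t\ge0$, the map $\gamma_t\circ\psi_t$ belongs to $S$. Lemma 4.1(1), with the parameter $t^{n+1}/(n+1)$, gives $K_n(u)\in W$.

The integral $\overline K$ of $K_n(u)$ over the unit sphere is equivariant, so $\overline K\in\mathcal R\subseteq\mathfrak g$. As $W$ is a closed convex cone, for every spherical cap $A$ we have
$$-\int_AK_n(u)\,du=\int_{S^{d-1}\setminus A}K_n(u)\,du-\overline K\in W.$$
Dividing by the area of $A$ and shrinking $A$ to a point gives $-K_n(u)\in W$. This completes the induction.

It follows that $X_t\in\mathfrak g$ for $0\le t<1/2$. The flow of $-X_t$ is $\gamma_t^{-1}$, so $\gamma_t\in H$ by Lemma 4.1(2). ∎

## Appendix B A neural ODE of width $d\,2^d$ on the cube

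Let $S$ be the closure of the group generated by $\exp F$. This group is contained in $\mathcal N^{\rm ode}(F)$, and $F\subseteq\mathfrak g$. We construct $F$ of dimension $n=d\,2^d$ for which $\mathfrak g=\mathfrak X$.

*The case $d=1$.* Let $\rho=x(1-x)$ and $F=\operatorname{span}\{\rho,x\rho\}$. For a non-constant polynomial $P$, we have $[\rho,\rho P]=\rho\cdot\rho P'$ and $\deg(\rho P')=\deg P+1$. Thus $\mathfrak g$ contains $\rho P$ for every polynomial $P$, and $\mathfrak g=\mathfrak X$.

*The case $d\ge2$.* Here $n\ge d+3$. Choose numbers $\alpha_{v,i}$, linearly independent over $\mathbb Q$, such that $\alpha_{v,i}$ has the sign of $1-2v_i$. Choose $X_1,\dots,X_n\in\mathfrak X$ as follows.

- $X_1^i=x_i(1-x_i)g_i$ with $g_i>0$ on $Q$, and $g_i=|\alpha_{v,i}|/(1-y_i)$ near each vertex $v$. Thus $X_1=\sum_i\alpha_{v,i}\theta_i$ near $v$.
- $X_2=\sum_i\theta_i$ on each component of $U_{1/4}$.
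- $X_3$ is supported in $U_{1/4}$, and $DX_3$ is invertible at every vertex.
- For $1\le i\le d$, near each vertex, $X_{3+i}$ is a linear field plus $(e^{y_1+\dots+y_d}-1)\theta_i$.
- The vectors $(a_b(X_j))_{b\in B}$, $1\le j\le n$, form a basis of $\mathbb R^B$.

The last condition can be met because the vectors of $X_1$ and $X_2$ are independent, that of $X_3$ only needs non-zero entries, and the remaining ones are unrestricted. Let $F$ be the span of the $X_j$.

All fields vanish at the vertices, so $[X_1,\cdot\,]$ acts on the space of $k$-jets at the vertex set. By (5.1), this action is diagonal, with eigenvalue $\sum_j\alpha_{v,j}\beta_j$ on the jet $y^\beta\theta_i$ at $v$. For $\beta\ne0$, the eigenvalue is non-zero and determines $(v,\beta)$.

The jets of elements of $\mathfrak g$ form an invariant subspace, which therefore contains the eigencomponents of each of its elements. The components of $X_1,\dots,X_n$ with eigenvalue zero span all linear jets. The other components of $X_{3+i}$ give each $y^\beta\theta_i$ with $\beta\ne0$, at each vertex separately. Hence (J) holds.

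By Lemma 5.2, some $U_r$ is free. The flow of $-X_2$ carries $U_{1/4}$ into $U_r$, so $X_3$ has free support. Moreover, $X_3$ has no zeros near the vertices other than the vertices themselves.

Every forward trajectory of $X_1$ converges to a vertex. So if $p$ is not a vertex, then for large $t$ the field $\exp(tX_1)^*X_3\in\mathfrak g$ is non-zero at $p$ and has free support. Lemma 5.3 gives $\mathfrak g=\mathfrak X$, and Lemma 4.1(4) gives $S=G$. ∎
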